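# A Short Proof of the Misfit-Gain Inequality for Convex Combinations of $k$ Strong Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization, a strong model learns from the labels of a weak model and ends up with a smaller loss than its teacher. Mulgund and Pabbaraju showed that when the student is a convex combination of $k$ classifiers fitted in reverse KL divergence, its gain over the teacher is at least its misfit to the teacher, up to an error of $O(\sqrt{c/k})$ for $c$ classes. We prove this theorem in a few lines, by comparing the student with one explicit competitor. The only tools are the Bregman law of cosines and the inequality $\log z\le z-1$. Under the same hypotheses, the argument improves the dependence on $k$ to $O(1/k)$, and we show that this rate is optimal.

## 1 Introduction

A strong model that is finetuned on the predictions of a weaker one often surpasses it on the underlying task. Burns et al. [2] named this effect weak-to-strong generalization. Charikar, Pabbaraju and Shiragur [3] explained it geometrically for the squared loss: if the strong class is convex and contains the target, then the student's *gain* over the teacher is at least its *misfit* to the teacher.

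Mulgund and Pabbaraju [11] carried this inequality over to Bregman divergences, and hence to classification. Since the usual classes of classifiers are not convex, their main theorem (Theorem 4.3, and Theorem A.2 for $c$ classes) treats convex combinations of $k$ members of an arbitrary regularized class. Its proof goes through the projection of the teacher onto the closed convex hull of the class. It approximates this projection by random sampling, bounds the resulting Jensen gap of the entropy, and applies the generalized Pythagorean inequality twice. It then returns from the projection to the student by Pinsker's inequality, at the cost of a square root.

In this work, we give a proof that needs none of these steps. The difference between misfit and gain is the value at the target of an affine function $L$ that vanishes at the student. Among the two lightest components of the student, we move all the weight to the one where $L$ is larger. This frees one of the $k$ slots, which we give to the target with weight $1/k$. No predicted probability moves by more than $2/k$, so the training objective falls by at least $L(\text{target})/k-O(1/k^2)$. The student was already optimal, so $L(\text{target})=O(1/k)$.

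The shorter argument also answers the question in [11] of whether the error term can be tightened. A matching example shows that $1/k$ is the correct rate.

## 2 Related Work

The closest work is [11], which contains the only earlier proof of the theorem that we know of. Yao et al. [14] independently obtained the reverse-KL inequality for convex classes. Xu et al. [13] remove convexity and realizability through a bias-variance decomposition. Their residual measures the distance from the student to a posterior mean teacher, and is not a bound in terms of $k$. For convex classes, testing optimality by a small step toward the target is the classical proof of the Pythagorean inequality [1, 6], and it is also the argument of [3].

Our competitor comes from ideas in sparse convex optimization. The supremum of $L$ over the class is the duality gap of the Frank–Wolfe method [7]. For objectives of bounded curvature, Clarkson [5] and Jaggi [9] construct $k$-sparse points with gap $O(1/k)$. In particular, Clarkson keeps the support size fixed by adding a vertex and discarding the smallest coordinate; see also Gärtner and Jaggi [8]. Moving weight between two components is known as a pairwise step [10], and our lower bound adapts the symmetric examples of [5, 9].

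What we add is a one-step form of this exchange, which applies to every near-minimizer, and the observation that it proves the misfit-gain inequality. Our proofs do not rely on any result from these papers.

## 3 Preliminaries

### 3.1 Weak-to-strong Generalization

We use the setting of [11]. The input $X$ has finite support $\mathcal X$; Appendix A.2 removes this restriction from the main theorem. A *model* is a function on $\mathcal X$, and the target is a model $g$.

The weak model is $w=f_w\circ h_w$, where $h_w$ is a representation and $f_w$ is a finetuning map. The student has a representation $h_s$ and a class $\mathcal F$ of finetuning maps. We absorb the representation into the class and write
$$\mathcal S:=\{f\circ h_s: f\in\mathcal F\}.$$
Realizability means that $g\in\mathcal S$.

### 3.2 Notation

Logarithms are natural, and $\Delta^{c-1}$ is the set of probability vectors with $c\ge2$ positive entries. Subscripts on a model index its coordinates. Expectations are over $X$, which we omit from the notation.

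The set $\mathrm{co}^k\mathcal S$ consists of the models $\sum_{a=1}^k\lambda_af^a$ with $f^a\in\mathcal S$, $\lambda_a\ge0$ and $\sum_a\lambda_a=1$. It equals $(\mathrm{co}^k\mathcal F)\circ h_s$. Components may repeat, so requiring positive weights gives the same set.

### 3.3 Bregman Divergences

Let $\psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be strictly convex, and $C^1$ on the nonempty interior $U_\psi$ of its domain. For points $y,z\in U_\psi$ and $U_\psi$-valued models $u,v$, put
$$D_\psi(y,z):=\psi(y)-\psi(z)-\langle y-z,\nabla\psi(z)\rangle,\qquad D(u,v):=\mathbb E[D_\psi(u,v)].$$
For a student $s$, define
$$\mathrm{Misfit}(s):=D(s,w),\qquad \mathrm{Gain}(s):=D(g,w)-D(g,s).$$
We call $s\in\mathcal C$ a *$\delta$-minimizer over $\mathcal C$* if $D(s,w)\le\inf_{u\in\mathcal C}D(u,w)+\delta$.

#### 3.3.1 Cross-Entropy and KL-Divergence

For classification we take $\psi(p)=\sum_ip_i\log p_i$ on $[0,\infty)^c$. On $\Delta^{c-1}$ this generates $D_{\mathrm{KL}}(p\|q)=\sum_ip_i\log(p_i/q_i)$. The cross-entropy $\mathrm{XE}(p\|q)=-\sum_ip_i\log q_i$ exceeds $D_{\mathrm{KL}}(p\|q)$ by the entropy of $p$, so
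$$\mathrm{Gain}(s)=\mathbb E[\mathrm{XE}(g\|w)]-\mathbb E[\mathrm{XE}(g\|s)].$$

**Fact 3.1.** *For $p,q\in\Delta^{c-1}$, we have $D_{\mathrm{KL}}(p\|q)\le\sum_i(p_i-q_i)^2/q_i$.*

*Proof.* By $\log z\le z-1$, the left side is at most $\sum_ip_i^2/q_i-1$, which equals the right side. ∎

#### 3.3.2 Geometry of Bregman Divergences

**Fact 3.2 (Law of Cosines [4]).** *For $U_\psi$-valued models $u,s,w$,*
$$L_s(u):=D(u,s)+D(s,w)-D(u,w)=\mathbb E\,\langle u-s,\nabla\psi(w)-\nabla\psi(s)\rangle. \tag{1}$$

*Proof.* Expand the three divergences. The values of $\psi$ cancel, and the inner products sum to the right side. ∎

The second expression in (1) shows that $L_s$ is affine and that $L_s(s)=0$. The first shows that $L_s(g)=\mathrm{Misfit}(s)-\mathrm{Gain}(s)$, and that a $\delta$-minimizer $s$ over any class $\mathcal C$ satisfies
$$L_s(u)\le D(u,s)+\delta\qquad\text{for all }u\in\mathcal C. \tag{2}$$

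## 4 Main Results

We begin with the convex case [11, Theorem 4.1], where the competitor is a plain step toward the target. The proof of the main theorem, Theorem 4.3, does not depend on it.

**Theorem 4.1 (Convex Classes).** *Let $w$ and all models in $\mathcal S$ be $U_\psi$-valued. Assume:*

1. *(Realizability) $g\in\mathcal S$.*
2. *(Convexity) $\mathcal S$ is convex.*
3. *(Interior Limits) Every limit point of a minimizing sequence for $D(\cdot,w)$ in $\mathcal S$ is $U_\psi$-valued.*

*Then for each $\epsilon>0$ there is a $\delta>0$ such that every $\delta$-minimizer $s$ over $\mathcal S$ has $\mathrm{Gain}(s)\ge\mathrm{Misfit}(s)-\epsilon$.*

*Proof.* Otherwise, there are $(1/n)$-minimizers $s^n$ with $L_{s^n}(g)>\epsilon$. The convex function $D(\cdot,w)$ vanishes at $w$ and has a positive minimum on a small sphere around $w$, so its sublevel sets are bounded. Along a subsequence, $s^n$ therefore converges to a model $p$, which is $U_\psi$-valued by assumption.

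Fix $t\in(0,1)$, apply (2) to $u=s^n+t(g-s^n)$, and let $n\to\infty$. This gives $t\epsilon\le D(p+t(g-p),p)$. Since $\psi$ is differentiable, the right side is $o(t)$ as $t\downarrow0$, a contradiction. ∎

In place of assumption 3, [11] lists sequential consistency of $D_\psi$. The proof there also takes the projection of $w$ to be $U_\psi$-valued and shows that near-minimizers converge to it, so assumption 3 holds whenever that proof applies. Appendix A.1 shows that assumption 3 is automatic for the standard generators, and that sequential consistency alone would not suffice.

**Corollary 4.2 (Cross-Entropy).** *For the KL divergence and $\Delta^{c-1}$-valued models, the conclusion of Theorem 4.1 follows from realizability and convexity alone.*

*Proof.* Lemma A.1 supplies assumption 3. ∎

We now drop convexity. A step from $s\in\mathrm{co}^k\mathcal S$ toward $g$ may need $k+1$ components, so we first make room by merging two of them.

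**Theorem 4.3 (Convex Combinations of $k$ Models).** *Let $w$ and all models in $\mathcal S$ be $\Delta^{c-1}$-valued, and let $D$ be the expected KL divergence. Assume:*

1. *(Realizability) $g\in\mathcal S$.*
2. *(Regularization) $\rho_i:=\mathbb E[\sup_{f\in\mathcal S}1/f_i]<\infty$ for $i=1,\dots,c$.*

*Put $\rho:=\sum_i\rho_i$. Then for all $k\ge1$ and $\delta\ge0$, every $\delta$-minimizer $s$ over $\mathrm{co}^k\mathcal S$ satisfies*
$$\mathbb E[\mathrm{XE}(g\|s)]\le\mathbb E[\mathrm{XE}(g\|w)]-\mathbb E[D_{\mathrm{KL}}(s\|w)]+\frac{4\rho}{k}+k\delta.$$

*Proof.* Write $L=L_s$. We must show that $L(g)\le4\rho/k+k\delta$. We first construct a model $u\in\mathrm{co}^k\mathcal S$ with
$$L(u)\ge\frac{L(g)}k\qquad\text{and}\qquad|u_i(x)-s_i(x)|\le\frac2k\quad\text{for all }i,x. \tag{3}$$

If $k=1$, take $u=g$. If $k\ge2$, write $s=\sum_{a=1}^k\lambda_af^a$. Number the components so that $\lambda_1,\lambda_2$ are the two smallest weights, in the order that makes $L(f^1)\le L(f^2)$. Then $(k-1)\lambda_1\le\lambda_1+\sum_{a\ge3}\lambda_a\le1$. Set
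$$r:=s+\lambda_1(f^2-f^1),\qquad u:=\frac{k-1}{k}\,r+\frac1k\,g.$$
The first component cancels in $r$, so $r\in\mathrm{co}^{k-1}\mathcal S$ and $u\in\mathrm{co}^k\mathcal S$. Since $L$ is affine and $L(s)=0$, we have $L(r)=\lambda_1(L(f^2)-L(f^1))\ge0$, which gives the first part of (3). The second part follows from
$$k(u-s)=(g-s)+(k-1)\lambda_1(f^2-f^1), \tag{4}$$
because both terms on the right have all coordinates in $[-1,1]$.

Now combine (3), (2) and Fact 3.1:
$$\frac{L(g)}k\le L(u)\le D(u,s)+\delta\le\frac4{k^2}\sum_{i=1}^c\mathbb E\left[\frac1{s_i}\right]+\delta\le\frac{4\rho}{k^2}+\delta.$$
The last step uses $s_i\ge\inf_{f\in\mathcal S}f_i$. Multiplying by $k$ finishes the proof. ∎

**Recovering the original statement.** The hypotheses are those of [11, Theorem A.2], whose case $c=2$ is [11, Theorem 4.3]. Those theorems assert that some $\delta>0$ gives error $O(\sqrt{c/k})$, and the constant given in their proof is of order $\rho_{\max}^{3/2}$, where $\rho_{\max}=\max_i\rho_i$.

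Take $\delta=1/k^2$. Cauchy–Schwarz gives $\sum_i1/g_i\ge c^2$, so $\rho_{\max}\ge c$. Our error is therefore
$$\frac{4\rho+1}{k}\le\frac{5c\,\rho_{\max}}{k}\le\frac5{\sqrt k}\cdot\rho_{\max}^{3/2}\sqrt{\frac ck}.$$
This gives the original bound for all $c$ and $k$, including $k<c$, with an additional factor of order $1/\sqrt k$. Neither $\delta$ nor the error depends on $w$ or on $|\mathcal X|$.

**Other divergences.** The extension to general Bregman divergences is left open in [11], and our proof gives a sufficient condition. Suppose that $\mathcal S$ has diameter $R$ in some norm, and that $D(u,v)\le\beta\|u-v\|^2$ on its convex hull. The same competitor has $\|u-s\|\le2R/k$ by (4), and so
$$\mathrm{Misfit}(s)-\mathrm{Gain}(s)\le\frac{4\beta R^2}{k}+k\delta.$$

## 5 Tightness

A bound that is uniform in $|\mathcal X|$ cannot decay faster than $1/k$, even for exact minimizers.

**Proposition 5.1.** *For every $k\ge1$, there is a realizable binary instance with $\rho\le8$ in which an exact minimizer $s$ over $\mathrm{co}^k\mathcal S$ has $\mathrm{Misfit}(s)-\mathrm{Gain}(s)\ge1/(4k)$.*

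*Proof.* Identify a binary model with its probability for the first class. Let $X$ be uniform on $\{-1,1\}^{k+1}$, and set
$$f^a(x)=\tfrac12+\tfrac14x_a,\qquad\mathcal S=\{f^1,\dots,f^{k+1}\},\qquad g=f^{k+1},\qquad w\equiv\tfrac12.$$
All probabilities are at least $1/4$, so $\rho\le8$.

Each member of $\mathrm{co}^k\mathcal S$ omits some $f^a$. By symmetry, the least misfit is attained by one that omits $f^{k+1}$. The misfit is a convex symmetric function of the remaining $k$ weights, so $s=\frac1k\sum_{a\le k}f^a$ is an exact minimizer.

Now $g(X)$ has mean $1/2$ and is independent of $s(X)$. By (1),
$$L_s(g)=\mathbb E\left[(s-g)\log\frac s{1-s}\right]=\mathbb E\left[\left(s-\tfrac12\right)\log\frac s{1-s}\right]\ge4\,\mathbb E\left[\left(s-\tfrac12\right)^2\right]=\frac1{4k}.$$
The inequality holds because $\log\frac z{1-z}$ vanishes at $z=1/2$ and has derivative at least $4$. ∎

## 6 Conclusion and Future Work

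The misfit-gain inequality for convex combinations of $k$ models follows from a single comparison, and its optimal error rate in $k$ is $1/k$. Two questions remain. Proposition 5.1 keeps $c$ and $\rho$ bounded, so what is the best joint dependence on $c$, $\rho$ and $k$? Also, the proof only needs the student to be nearly as good as one nearby competitor. Does gradient training of $k$ logistic heads achieve this, even when it misses the global optimum?

## References

[1] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics* 7(3), 1967.

[2] C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.

[3] M. Charikar, C. Pabbaraju and K. Shiragur. Quantifying the gain in weak-to-strong generalization. *NeurIPS*, 2024. arXiv:2405.15116.

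[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3(3), 1993.

[5] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms* 6(4), 2010.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3(1), 1975.

[7] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.

[8] B. Gärtner and M. Jaggi. Coresets for polytope distance. *Symposium on Computational Geometry*, 2009.

[9] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[10] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.

[11] A. Mulgund and C. Pabbaraju. Relating misfit to gain in weak-to-strong generalization beyond the squared loss. *ICML*, PMLR 267:45129–45150, 2025. Theorem numbers refer to arXiv:2501.19105.

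[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] G. Xu, W. Yao, Z. Wang and Y. Liu. Weak-to-strong generalization via Bregman bias-variance decomposition. *ICML*, 2026. arXiv:2505.24313.

[14] W. Yao, W. Yang, Z. Wang, Y. Lin and Y. Liu. Revisiting weak-to-strong generalization in theory and practice: Reverse KL vs. forward KL. arXiv:2502.11107, 2025.

## A Appendix

### A.1 The Interior Limits Assumption

This subsection concerns only Theorem 4.1 and Corollary 4.2. Assumption 3 clearly holds if every model in the closure of $\mathcal S$ is $U_\psi$-valued.

It also holds if $\psi$ is *steep*, meaning that $\frac{d}{dt}\psi(z+t(y-z))\to-\infty$ as $t\downarrow0$, for every $y\in U_\psi$ and every boundary point $z$ of $U_\psi$. This is the usual boundary condition on Legendre functions [12, Section 26]. It is vacuous when $U_\psi=\mathbb R^d$, as for the squared and logistic losses. Direct differentiation verifies it for $\sum_ip_i\log p_i$ and for $-\log p$.

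**Lemma A.1.** *If $\psi$ is steep, then assumptions 1 and 2 of Theorem 4.1 imply assumption 3.*

*Proof.* Let $s^n\to p$, with $s^n\in\mathcal S$ and $D(s^n,w)\to m:=\inf_{u\in\mathcal S}D(u,w)$. For $t\in(0,1]$, the model $p+t(g-p)$ is $U_\psi$-valued and is the limit of the models $s^n+t(g-s^n)\in\mathcal S$. By continuity and convexity, $\varphi(t):=D(p+t(g-p),w)$ satisfies
$$m\le\varphi(t)\le(1-t)m+tD(g,w).$$
The convex function $\varphi$ thus approaches its infimum as $t\downarrow0$, so it is nondecreasing.

On the other hand, $\varphi$ is a positively weighted finite sum of convex functions, one for each $x\in\mathcal X$, whose derivatives are bounded above on $(0,1/2]$. If some $p(x)$ were a boundary point, steepness would force $\varphi'(t)\to-\infty$, a contradiction. ∎

Some condition at the boundary is necessary. Take a single input, and let $\psi(z)=\|z\|_2+\frac12\|z\|_2^2$ on the half-plane $\{z\in\mathbb R^2:z_2\ge0\}$, with $\psi=\infty$ elsewhere. Then $D_\psi(y,z)\ge\frac12\|y-z\|_2^2$. Hence $D_\psi$ is sequentially consistent, that is, $D_\psi(y^n,z)\to0$ implies $y^n\to z$. Let
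$$\mathcal S=\{z:0<z_2\le z_1\},\qquad g=(1,1),\qquad w=(0,\tfrac14).$$
Up to an additive constant, $D(z,w)$ equals $\|z\|_2+\frac12\|z\|_2^2-\frac54z_2$. This expression is positive on $\mathcal S$, where $\|z\|_2\ge\sqrt2\,z_2$, and it tends to $0$ as $z\to0$. So $s^n=(1/n,1/n^2)$ is a minimizing sequence. Yet (1) gives
$$L_{s^n}(g)\to\left\langle(1,1),\,(0,\tfrac54)-(1,0)\right\rangle=\tfrac14,$$
and the conclusion of Theorem 4.1 fails for $\epsilon<1/4$.

### A.2 Arbitrary Input Distributions

Let $X$ have any distribution, and let all models be measurable. Under the hypotheses of Theorem 4.3, we claim that
$$D(g,s)+D(s,w)\le D(g,w)+\frac{4\rho}{k}+k\delta.$$
This is the conclusion of the theorem, arranged so that no infinite quantities are subtracted.

The claim is trivial if $D(g,w)=\infty$. Otherwise $D(s,w)\le D(g,w)+\delta<\infty$. Entropies are at most $\log c$, so $\sum_ig_i|\log w_i|$ and $\sum_is_i|\log w_i|$ are integrable. Represent $s$ with positive weights. Then $f^a\le s/\lambda_a$, so each $\sum_if^a_i|\log w_i|$ is integrable too. Finally, $|\log s_i|\le1/s_i$ is integrable by regularization.

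Every term of (1) is therefore finite for $u$ in the convex hull of $g,f^1,\dots,f^k$. The proof of Theorem 4.3 evaluates $L_s$ only on this set, so it applies unchanged.
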